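\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{\textbf{Short Circuits and the Number of Measurements Required by the Weak Range Space Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} The range space property (RSP) of order $K$ characterizes the recovery of all $K$-sparse nonnegative vectors by $\ell_1$-minimization, and it can be achieved with $2K$ measurements. Zhao's weak range space property (WRSP) relaxes it by allowing the sensing matrix to have short circuits, that is, minimal dependent sets of at most $K$ columns. We ask which short circuits can occur and how many measurements they cost. We prove that they are positive and pairwise disjoint, and that every disjoint family compatible with rank at least $K$ occurs. If the $n>2K$ columns split into circuits of size $s$, where $2\le s\le K$, then the least number of measurements is
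$$\min\big\{n,\ \sqrt{Ks(K-s+1)}\,\big\}$$
up to a factor $O(\log^2 n)$. Circuits of size about $K/2$ therefore force $K^{3/2}$ measurements, and no family requires a larger power of $K$. The case $s=2$ is the Linial--Novik theorem on centrally symmetric neighborly polytopes, whose sharp order our bounds also give. For $s$ proportional to $K$, Gaussian measurements need order $K^2$ rows, so the nearly optimal matrices are built differently.

\section{Introduction}

Let $A$ be an $m\times n$ matrix with $m<n$. A vector $x^*\ge 0$ is said to be recovered by $\ell_1$-minimization if it is the unique optimal solution to
\begin{equation}\label{L1}
\min\{\|x\|_1:\ Ax=Ax^*,\ x\ge 0\}.
\end{equation}
Zhao [1, Theorem 2.7] proved that this happens exactly when the columns indexed by the support $S$ of $x^*$ are linearly independent and there is a vector $\eta$ with
\begin{equation}\label{RSP}
\eta\in{\cal R}(A^T),\qquad \eta_i=1\ \ (i\in S),\qquad \eta_i<1\ \ (i\notin S).
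\end{equation}
We call (\ref{RSP}) the \emph{RSP at $S$}. The matrix $A^T$ has the \emph{RSP of order $K$} if (\ref{RSP}) holds at every $S$ with $|S|\le K$. This is equivalent to the neighborliness condition of Donoho and Tanner [2] and to the null space condition in [3]. Cyclic polytopes [4] provide such matrices with $2K$ rows and any number of columns.

To go beyond uniform recovery, Zhao [1, Definition 4.5] introduced the \emph{WRSP of order $K$}. It requires that ${\rm rank}\,A\ge K$ and that (\ref{RSP}) hold at every set of at most $K$ linearly independent columns. A \emph{circuit} is a minimal dependent set of columns, and we call it \emph{short} if it has at most $K$ elements. The two properties differ only for matrices with short circuits. This suggests three questions.
\begin{itemize}
\item[(a)] Which families of short circuits are compatible with the WRSP of order $K$?
\item[(b)] How many measurements does the WRSP require when such circuits are present?
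\item[(c)] Do Gaussian measurements attain this number?
\end{itemize}

One case of (b) is classical. For $A=[G,-G]$, problem (\ref{L1}) is basis pursuit for signed vectors, and opposite columns form circuits of size two. The least number of rows then has order $K\log(n/K)$. Linial and Novik [5] proved this in the language of centrally symmetric polytopes, using the theorem of Garnaev and Gluskin [6] for the construction; see also [7]. One might expect larger circuits to interpolate between $K\log(n/K)$ and $2K$. We show that they can cost much more than either.

Let $M(K,s,t)$ be the least number of rows when the short circuits partition the $n=st>2K$ columns into $t$ sets of size $s$, where $2\le s\le K$. Our main result (Theorems 3.5 and 4.5) is that
\begin{equation}\label{main}
\frac1{200}\min\Big\{n,\ \sqrt{K(K-s+1)}\Big(\sqrt s+\log\frac nK\Big)\Big\}
\le M(K,s,t)\le C\sqrt{Ks(K-s+1)}\,\log^2n,
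\end{equation}
where $C$ is an absolute constant. For $n\ge K^{3/2}$, and apart from logarithms, the cost rises from $K$ at $s=2$ to $K^{3/2}$ at $s\approx K/2$, and it falls back to $K$ at $s=K$.

Geometrically, $M(K,s,t)$ is the least dimension of an affine subspace that meets the relative interior of every face of codimension at most $K$ of a product of $t$ simplices with $s$ vertices each. Gale's theorem [4] concerns a single simplex, and the theorem of [5] concerns the cube. We are not aware of earlier estimates of this quantity for $3\le s\le K$. Projections of products of simplices that preserve low-dimensional faces are studied in [8, 9], but that is a different problem. Our question is also related to $\ell_1$-synthesis in redundant dictionaries, for which a null space characterization [10] and Gaussian sampling rates [11] are available. The lower bound in (\ref{main}) applies to every matrix.

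Question (a) and the geometric formulation are treated in Sect.~2. We prove the lower bounds in Sect.~3 and the upper bounds in Sect.~4. In Sect.~5 we realize arbitrary families of short circuits and answer question (c).

\section{Short circuits of matrices with the WRSP}

We write $[n]=\{1,\dots,n\}$ and let $e$ be the vector of ones. For a vector $g$ and an index set $B$, we denote the restriction by $g_B$ and put $g(B)=\sum_{i\in B}g_i$. An index set is \emph{independent} if the corresponding columns of $A$ are linearly independent. A circuit is \emph{positive} if it is the support of a nonnegative null vector of $A$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

\vskip 0.08in
\textbf{Lemma 2.1 } \emph{Let $A^T$ have the WRSP of order $K$, and let $Av=0$ with $v\ne0$. Then $\{i:v_i>0\}$ and $\{i:v_i<0\}$ cannot both be independent sets of size at most $K$.}

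\vskip 0.08in
\emph{Proof.} Suppose they are. Neither set is empty, since otherwise the other would be dependent. The RSP at the positive support gives $\eta$ with
\begin{equation}\label{sign}
0=\eta^Tv=e^Tv+\sum_{v_i<0}(1-\eta_i)|v_i|>e^Tv .
\end{equation}
The same argument for $-v$ gives $e^Tv>0$, a contradiction. \hfill$\Box$

\vskip 0.08in
\textbf{Theorem 2.2 } \emph{If $A^T$ has the WRSP of order $K$, then the short circuits of $A$ are positive and pairwise disjoint.}

\vskip 0.08in
\emph{Proof.} Proper subsets of a circuit are independent. By Lemma 2.1, a null vector supported on a short circuit therefore cannot have entries of both signs. Now let $D\ne D'$ be short circuits with nonnegative null vectors $z,z'$, and suppose $i\in D\cap D'$. The nonzero null vector $z/z_i-z'/z'_i$ has its positive support in $D\setminus\{i\}$ and its negative support in $D'\setminus\{i\}$. This contradicts Lemma 2.1. \hfill$\Box$

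\vskip 0.08in
Accordingly, consider a family of disjoint nonempty subsets of $[n]$, called \emph{blocks}. A set $S$ is \emph{admissible} if $|S|\le K$ and $S$ contains no block. We say that $A$ \emph{realizes} the family if every block is the support of a nonnegative null vector and the RSP holds at every admissible set. By Theorem 2.2, a matrix with the WRSP realizes the family of its short circuits. The converse also holds.

\vskip 0.08in
\textbf{Lemma 2.3 } \emph{Suppose that $A$ realizes a family of blocks and that some admissible set has size $K$. Then $A^T$ has the WRSP of order $K$, and the short circuits of $A$ are exactly the blocks of size at most $K$.}

\vskip 0.08in
\emph{Proof.} Let $S$ be admissible, and let $v$ be a null vector supported in $S$. For $i\in S$, let $\eta$ and $\eta'$ satisfy (\ref{RSP}) at $S$ and at $S\setminus\{i\}$. Then $0=(\eta-\eta')^Tv=(1-\eta'_i)v_i$, so $v_i=0$. Thus admissible sets are independent. Every other set of size at most $K$ contains a block and is dependent. Both assertions follow. \hfill$\Box$

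\vskip 0.08in
For $s\ge2$ and $n=st>2K$, we may thus define $M(K,s,t)$ as the least rank of a matrix realizing a partition of $[n]$ into $t$ blocks of size $s$. Redundant rows can be deleted, so this agrees with Sect.~1 when $s\le K$. Since $n-t\ge K$, an admissible set of size $K$ exists, and $M(K,s,t)\ge K$.

For any partition of $[n]$ into blocks, put
$${\cal L}=\{g\in R^n:\ g(B)=1\text{ for every block }B\},$$
$$F_S=\{g\in{\cal L}:\ g_i=0\ (i\in S),\ g_i>0\ (i\notin S)\}.$$
The set ${\cal L}\cap R^n_+$ is a product of simplices. The sets $F_S$ with $S$ admissible are the relative interiors of its faces of codimension at most $K$.

\vskip 0.08in
\textbf{Lemma 2.4 } \emph{A partition is realized by a matrix of rank $m$ if and only if some $m$-dimensional affine subspace ${\cal A}\subseteq{\cal L}$ meets $F_S$ for every admissible $S$.}

\vskip 0.08in
\emph{Proof.} Let $A$ realize the partition. Normalize the null vector of each block to have sum one. Let $z>0$ be the sum of these vectors, and put $Z={\rm diag}(z)$. Then ${\cal A}=\{Z(e-\eta):\eta\in{\cal R}(A^T)\}$ lies in ${\cal L}$ and has dimension ${\rm rank}\,A$. Condition (\ref{RSP}) says precisely that ${\cal A}$ meets $F_S$.

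Conversely, take $z\in{\cal A}\cap F_\emptyset$ and $Z={\rm diag}(z)$. The set $\{\eta:Z(e-\eta)\in{\cal A}\}$ is an $m$-dimensional linear space, which we take as ${\cal R}(A^T)$. Its elements satisfy $\sum_{i\in B}z_i\eta_i=0$ for each block $B$. Hence $z_B$, extended by zeros, is a null vector of $A$. The RSP at admissible sets follows as before. \hfill$\Box$

\vskip 0.08in
Taking ${\cal A}={\cal L}$ gives $M(K,s,t)\le n-t$. The next example shows that blocks of size greater than $K$ cost nothing extra.

\vskip 0.08in
\textbf{Example 2.5 } If $s>K$, then $M(K,s,t)=2K$. Indeed, take the columns $(\cos k\omega_j,\sin k\omega_j)_{k=1}^K$, with $\omega_j=2\pi j/n$, on the classical trigonometric moment curve [4]. The columns in each residue class modulo $t$ sum to zero. For $|S|\le K$, let $p(\omega)=\prod_{j\in S}(1-\cos(\omega-\omega_j))$, and let $p_0>0$ be its constant Fourier coefficient. Then $\eta_j=1-p(\omega_j)/p_0$ satisfies (\ref{RSP}).

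On the other hand, a matrix of rank less than $2K$ has a null vector $v\neq0$ with $e^Tv=0$ and at most $2K+1$ nonzero entries. We may assume that at most $K$ of them are positive. The RSP at the positive support would give (\ref{sign}), which is impossible.

\section{Lower bounds on the number of measurements}

In this section and the next, we assume $2\le s\le K$ and $n=st>2K$, and we write
$$d=K-s+1,\qquad \Phi=\sqrt{Ksd}\ \ge K .$$
Let $m=M(K,s,t)$, take ${\cal A}$ from Lemma 2.4, and put $Q={\cal A}\cap R^n_+$. We divide the $K$ available zeros into two parts by setting
$$L=\max\{1,\lfloor K/(2s)\rfloor\},\qquad k=K-L(s-1).$$
If $K<2s$, then $L=1$ and $k=d$. Otherwise $K/4\le Ls\le K/2\le k$. In both cases,
\begin{equation}\label{Lk}
K/4\le Ls\le K,\qquad d/2\le k\le K,\qquad L+1\le m,\qquad\text{and}\quad L=1\ \text{ or }\ k\ge2L .
\end{equation}

\textbf{Lemma 3.1 } \emph{Let $T$ consist of $L$ indices from distinct blocks. Let $J$ be a set of at most $k$ indices that is disjoint from $T$ and contains no block. Then some $g\in Q$ equals $1$ on $T$ and $0$ on $J$.}

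\vskip 0.08in
\emph{Proof.} Add to $J$ the $s-1$ indices outside $T$ from each block that meets $T$. The resulting set $S$ is admissible, and any $g\in{\cal A}\cap F_S$ will do. \hfill$\Box$

\vskip 0.08in
The polynomial part of the lower bound comes from averaging an orthogonal projection, a device familiar from the theory of widths (e.g., [12]). Here we combine it with the freedom to make $g$ vanish wherever the projected vector is large.

\vskip 0.08in
\textbf{Lemma 3.2 } \emph{We have $m\ge\min\{n,\Phi\}/46$.}

\vskip 0.08in
\emph{Proof.} Let $r$ be the least integer with $rLs\ge32m$. If $t<rL$, then $n<32m+Ls\le33m$ and we are done. Otherwise choose $rL$ blocks, let $X$ be their union, and divide them into $L$ groups of $r$ blocks. Let $\Pi$ be the orthogonal projector in $R^X$ onto the span of $\{g_X:g\in Q\}$. Its trace is at most $m+1$.

Choose one index uniformly and independently from each group. Let $T$ be the resulting set, and let $z$ be its indicator vector. Then ${\bf E}z=(L/|X|)e$, and independence gives
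$${\bf E}\|\Pi z\|_2^2\le\|{\bf E}z\|_2^2+\frac L{|X|}\,{\rm tr}\,\Pi\le\frac{L(L+m+1)}{32m}\le\frac L{16}.$$
Fix $T$ such that $w=\Pi z$ satisfies $\|w\|_2^2\le L/16$, and put $\tau=\sqrt{L/(16k)}$.

Consider the $(r-1)L$ chosen blocks that do not meet $T$. Let $J_0$ be the set of their indices with $w_i>\tau$, so that $|J_0|\le k$. Call a block \emph{full} if it is contained in $J_0$. There are at most $k/s$ full blocks. Obtain $J$ from $J_0$ by removing, from each full block, one index at which $w$ is smallest. Take $g$ from Lemma 3.1. Since $\Pi g_X=g_X$, we have
$$L=z^Tg_X=w^Tg_X .$$
We estimate the last expression using the fact that $g$ is a probability vector on each block. The blocks meeting $T$ contribute $w^Tz=\|w\|_2^2\le L/16$. A full block $B$ contributes $\min_{i\in B}w_i\le\|w_B\|_2/\sqrt s$. By the Cauchy--Schwarz inequality and $k\le4Ls$, the full blocks together contribute at most
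$$\frac{\sqrt k}{s}\|w\|_2\le\sqrt{2L}\cdot\frac{\sqrt L}4\le\frac{3L}8 .$$
Every remaining block contributes at most $\tau$. Hence $(r-1)L\tau\ge L/2$. By the minimality of $r$ and (\ref{Lk}),
$$32m>(r-1)Ls\ge2s\sqrt{Lk}\ge\Phi/\sqrt2,$$
which proves the lemma. \hfill$\Box$

\vskip 0.08in
For the logarithmic part, we need a nonsymmetric substitute for the volume comparison in [5, 7]. The following packing estimate is related to the Milman--Pajor inequality [13]. The use of entropy to bound a convolution at its mean follows [14].

\vskip 0.08in
\textbf{Lemma 3.3 } \emph{Let $\Gamma\subset R^N$ be a closed pointed convex cone with an interior point $\theta$, and let $\Lambda=\Gamma\cap(\theta-\Gamma)$. There is a linear functional $\varphi$, nonnegative on $\Gamma$ and with $\varphi(\theta)=1$, that has the following property. If $0<\rho\le4$, the points $\sigma_1,\dots,\sigma_p\in\Gamma$ satisfy $\varphi(\sigma_j)\le\rho$, and the sets $\sigma_j+\Lambda$ have disjoint interiors, then $\log p\le5N\sqrt\rho$.}

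\vskip 0.08in
\emph{Proof.} The function $Z(\varphi)=\int_\Gamma\exp(-\varphi(y))\,dy$ is smooth in the interior of the dual cone and tends to infinity at its boundary. Let $\varphi$ minimize it on the compact slice $\varphi(\theta)=1$ of the dual cone, and write $Z=Z(\varphi)$. Let $Y$ have density $Z^{-1}\exp(-\varphi(y))$ on $\Gamma$. The optimality condition says that ${\bf E}Y$ is a multiple of $\theta$. Homogeneity gives ${\bf E}\varphi(Y)=N$, so ${\bf E}Y=N\theta$.

Put $\lambda=4/\sqrt\rho\ge2$, and let $Y'$ be an independent copy of $Y$. The vector $W=Y+\lambda Y'$ has mean $w=(1+\lambda)N\theta$. Its density $f$ is log-concave, being a convolution of log-concave densities. Let $f_0$ be the density of $(1+\lambda)Y$. Jensen's inequality and the nonnegativity of relative entropy give
$$\log f(w)\ge{\bf E}\log f(W)\ge{\bf E}\log f_0(W)=-N-\log Z-N\log(1+\lambda).$$
Let $\nu$ be the measure on $\Gamma$ with density $\exp(-(1-1/\lambda)\varphi(y))$. The convolution formula reads
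$$f(w)=\lambda^{-N}Z^{-2}\exp(-N-N/\lambda)\ \nu\big((1+\lambda)N\Lambda\big).$$
Combining the two displays yields
$$\nu\big((1+\lambda)N\Lambda\big)\ge Z\exp(N/\lambda)(1+1/\lambda)^{-N}\ge Z .$$
Thus each set $(1+\lambda)N(\sigma_j+\Lambda)\subset\Gamma$ has measure at least $Z\exp(-\lambda N\rho)$. These sets have disjoint interiors, and $\nu(\Gamma)=(1-1/\lambda)^{-N}Z$. Therefore $\log p\le\lambda N\rho+2N/\lambda\le5N\sqrt\rho$. \hfill$\Box$

\vskip 0.08in
\textbf{Lemma 3.4 } \emph{We have $43m\ge\sqrt{Kd}\,\log(t/(4K))$.}

\vskip 0.08in
\emph{Proof.} We may assume $t>4K$. Let $V$ be the span of $Q$, so that $N=\dim V\le m+1$. Let $\Gamma\subset V^*$ be the cone generated by the coordinate functionals $\varepsilon_i(g)=g_i$. It is pointed because $V$ contains a positive vector. The functional $\theta=\sum_{i\in B}\varepsilon_i$ does not depend on the block $B$. It equals $t^{-1}\sum_{i=1}^n\varepsilon_i$, so it is interior to $\Gamma$. Take $\varphi$ and $\Lambda$ from Lemma 3.3. Every element of $\Lambda$ takes values in $[0,1]$ on $Q$.

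In each block choose an index with $\varphi(\varepsilon_i)\le1/s$. By [7, Lemma 2.3], this set of $t$ indices has at least $(t/(4k))^{k/2}$ subsets $J$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Put $\sigma_J=L^{-1}\sum_{i\in J}\varepsilon_i$. Then $\varphi(\sigma_J)\le\rho:=k/(Ls)\le4$.

For two distinct such subsets, (\ref{Lk}) gives $|J\setminus J'|\ge L$. Lemma 3.1 then provides $g\in Q$ with $\sigma_J(g)\ge1$ and $\sigma_{J'}(g)=0$. Evaluation at $g$ separates the interiors of $\sigma_J+\Lambda$ and $\sigma_{J'}+\Lambda$. Hence
$$\frac k2\log\frac t{4k}\le5(m+1)\sqrt{\frac k{Ls}} .$$
The result follows from $kLs\ge Kd/8$, $k\le K$ and $m+1\le3m/2$. \hfill$\Box$

\vskip 0.08in
Lemmas 3.2 and 3.4 together give the first half of (\ref{main}).

\vskip 0.08in
\textbf{Theorem 3.5 } \emph{For $2\le s\le K$ and $n=st>2K$,}
$$M(K,s,t)\ge\frac1{200}\min\Big\{n,\ \sqrt{K(K-s+1)}\Big(\sqrt s+\log\frac nK\Big)\Big\}.$$

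\emph{Proof.} If $n\le\Phi$, apply Lemma 3.2. Otherwise $\Phi\le46m$. Since $\log(n/K)\le\log(t/(4K))+2\sqrt s$, the second term of the minimum is at most $3\Phi+43m\le181m$. \hfill$\Box$

\vskip 0.08in
\textbf{Remark 3.6 } Fixed positive weights in (\ref{L1}) amount to rescaling the columns of $A$ [1, Remark 3.6], which does not change the circuits. Theorem 3.5 therefore holds for weighted $\ell_1$-minimization as well.

\section{Construction of nearly optimal matrices}

We use two standard facts about restricted isometry constants $\delta_{2p}$ [15, Theorems 9.27 and 6.13]. For $2p<N$, there is a matrix with $N$ columns, at most $Cp\log(2+N/p)$ rows, and $\delta_{2p}\le1/3$. Every null vector $v$ of such a matrix satisfies
\begin{equation}\label{NSP}
\|v_U\|_2\le\|v_{[N]\setminus U}\|_1/\sqrt p\qquad\text{whenever }|U|\le p .
\end{equation}
These facts yield an interpolation lemma with nonnegative errors.

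\vskip 0.08in
\textbf{Lemma 4.1 } \emph{For $X\subseteq[n]$ and an integer $p\ge1$, there is a space $W(X,p)$ of vectors supported in $X$, of dimension at most $Cp\log(2+|X|/p)$, with the following property. For every $U\subseteq X$ with $|U|\le p$ and every $a\in R^U$, some $h\in W(X,p)$ satisfies}
$$h_U=a,\qquad 0\le h_i\le\|a\|_2/\sqrt p\quad(i\in X\setminus U).$$

\emph{Proof.} If $|X|\le32p$, take all vectors supported in $X$. Otherwise let $G$, with columns indexed by $X$, be the matrix above with $16p$ in place of $p$. Let $W(X,p)$ be spanned by the rows of $G$ and $e_X$.

Put $\beta=\|a\|_2/(2\sqrt p)$ and $b=a-\beta e_U$, so that $\|b\|_2\le\frac32\|a\|_2$. By (\ref{NSP}), the functional $v_{X\setminus U}\mapsto-b^Tv_U$ is well defined on the restrictions of null vectors of $G$. Its norm with respect to $\|\cdot\|_1$ is at most $\|b\|_2/(4\sqrt p)\le\beta$. The Hahn--Banach theorem gives a vector $f$ orthogonal to the null space, with $f_U=b$ and $|f_i|\le\beta$ off $U$. Take $h=f+\beta e_X$. \hfill$\Box$

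\vskip 0.08in
For an admissible set $S$, put $\gamma_B=|S\cap B|/s<1$. Call the block $B$ \emph{heavy} if $\gamma_B>1/2$, and \emph{light} otherwise. There are fewer than $2K/s$ heavy blocks. The union $U_S$ of $S$ and the heavy blocks has at most $2K$ elements. A \emph{seed} for $S$ is a vector $h$ such that
$$h\ge0,\qquad h_S=0,\qquad h(B)=\gamma_B\ \text{ for heavy }B,\qquad h(B)\le1/2\ \text{ for light }B .$$
The next lemma reduces the construction to finding seeds.

\vskip 0.08in
\textbf{Lemma 4.2 } \emph{If a linear space $V\subseteq R^n$ contains a seed for every admissible set, then $M(K,s,t)\le\dim V+CK\log(n/K)$.}

\vskip 0.08in
\emph{Proof.} Let $P$ be the orthogonal projector that subtracts from a vector its mean on each block. Put $W=W([n],400K)$ and
$${\cal A}=e/s+P(V+W)\subseteq{\cal L}.$$
By Lemma 2.4, it suffices to show that ${\cal A}$ meets $F_S$ for each admissible $S$.

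Let $h\in V$ be a seed for $S$, and put $\alpha_B=(1-h(B))/(1-\gamma_B)\in[1/2,2]$. Let $a$ equal $-\alpha_B$ on $S\cap B$ and zero off $S$. The mean of $sh+a$ on $B$ is $h(B)-\alpha_B\gamma_B=1-\alpha_B$. Hence the vector
$$g^0=e+P(sh+a)$$
has entries $sh_i+a_i+\alpha_B$ for $i\in B$. It vanishes on $S$ and is at least $1/2$ elsewhere.

It remains to replace $a$ by an element of $W$. Let $S'$ be the part of $S$ in the light blocks, and let $\sigma\in\{-1,1\}^{S'}$ be extended by zeros. We have $\|a+\sigma/2\|_2\le\frac52\sqrt K$. By Lemma 4.1, $W$ contains a vector $a+\sigma/2+r^\sigma$, where $r^\sigma$ vanishes on $U_S$ and has entries in $[0,1/8]$. Thus
$$g^\sigma=g^0+P\sigma/2+Pr^\sigma\in s{\cal A}.$$
On heavy blocks, $g^\sigma=g^0$. On a light block, the mean of $\sigma/2$ has modulus at most $1/4$, and the entries of $Pr^\sigma$ have modulus at most $1/8$. It follows that
$$\sigma_ig^\sigma_i\ge1/8\quad(i\in S'),\qquad g^\sigma_i=0\quad(i\in S\setminus S'),\qquad g^\sigma_i\ge1/8\quad(i\notin S).$$
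The restrictions $g^\sigma_{S'}$ meet every open orthant, so no hyperplane separates them from the origin. Some convex combination of the vectors $g^\sigma/s$ therefore vanishes on $S'$. It lies in ${\cal A}\cap F_S$. \hfill$\Box$

\vskip 0.08in
\textbf{Lemma 4.3 } \emph{There is a space of dimension at most $CKs\log(n/K)$ that contains a seed for every admissible set. If $K\le2s$, there is also such a space of dimension at most $C\Phi\log(2+n/\Phi)$.}

\vskip 0.08in
\emph{Proof.} For the first assertion, take $W([n],8Ks)$. Prescribe the value $\gamma_B$ at one index of $B\setminus S$ in each heavy block $B$, and zero on the rest of $U_S$. These data have norm at most $\sqrt{2K/s}$. Lemma 4.1 extends them with all other entries in $[0,1/(2s)]$, which gives a seed.

Now let $K\le2s$, so that there are at most three heavy blocks. Put $u=\lceil\sqrt d\,\rceil\le s$. Partition $[n]$ into $\lceil s/u\rceil$ cells, each containing at most $u$ indices of every block. Let $V$ be the sum of the spaces $W(X,36u^2)$ over the cells $X$. Since $\Phi/\sqrt2\le su\le2\Phi$, we have
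$$\dim V\le Csu\log(2+t/u)\le C\Phi\log(2+n/\Phi).$$

Let $B$ be heavy, and put $j=|B\setminus S|\ge1$. Then $|S\setminus B|\le K-s+j<d+j$. The set $B\setminus S$ meets at least $\max\{1,j/u\}$ cells. One of these cells, say $X$, therefore contains at most $d+u$ elements of $S\setminus B$. It follows that $|U_S\cap X|\le d+4u\le36u^2$.

Prescribe the value $\gamma_B$ at one index of $(B\setminus S)\cap X$, and zero on the rest of $U_S\cap X$. Lemma 4.1 gives $h^B\in W(X,36u^2)$ whose other entries lie in $[0,1/(6u)]$. Its sum on any light block is at most $1/6$. The sum of the vectors $h^B$ over the heavy blocks is a seed. \hfill$\Box$

\vskip 0.08in
When there are many heavy blocks, we use cells of all sizes and choose among them by a Calder\'on--Zygmund stopping rule [16]. Hashing indices into cells and measuring each cell separately is a standard idea in sparse recovery (e.g., [17]). The additional difficulty here is to control the total error on every block at once.

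\vskip 0.08in
\textbf{Lemma 4.4 } \emph{If $K>2s$ and $\sqrt s\ge\log n$, there is a space of dimension at most $CK\sqrt s\,\log^2n$ that contains a seed for every admissible set.}

\vskip 0.08in
\emph{Proof.} Put $\ell=\lceil2K/s\rceil$, and let $q$ be a power of two with $8\ell\sqrt s\le q<16\ell\sqrt s$.

\emph{Step 1: the space.} Given a map $\psi:[n]\to[q]$ and a set $\Omega\subseteq[q]$, call a block \emph{crowded} for $\Omega$ if more than $10\sqrt s$ of its indices are mapped into $\Omega$. We claim that $\psi$ can be chosen so that
\begin{equation}\label{hash}
\text{fewer than $\ell$ blocks are crowded for $\Omega$ whenever } |\Omega|\le8\ell .
\end{equation}
Choose the values of $\psi$ independently and uniformly. It suffices to consider $|\Omega|=8\ell$. With $r=\lceil10\sqrt s\,\rceil$, a given block is crowded with probability at most
$$\binom sr s^{-r/2}\le(3/10)^r\le n^{-10},$$
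and these events are independent for different blocks. Since $n>4s\ge8$, there are at most $(6\sqrt s)^{8\ell}\le n^{8\ell}$ choices of $\Omega$. There are at most $n^\ell$ choices of $\ell$ blocks. Thus (\ref{hash}) fails with probability at most $n^{-\ell}<1$.

Fix such a map. Regard $[q]$ as the set of leaves of a complete binary tree, whose nodes are the dyadic intervals $I$. Put
$$X_I=\psi^{-1}(I),\qquad V=\sum_IW(X_I,\,400s|I|).$$
Each of the $1+\log_2q$ levels contributes at most $Csq\log n$ to the dimension. Since $sq\le48K\sqrt s$, we get $\dim V\le CK\sqrt s\log^2n$.

\emph{Step 2: the stopping rule.} Fix an admissible $S$. Let $T$ consist of one index of $B\setminus S$ from each heavy block $B$. Consider any family ${\cal H}$ of at most $2\ell$ blocks that includes the heavy ones. Let $U$ be the union of $S$ and these blocks, and define
$$\mu(I)=|U\cap X_I|/s+|T\cap X_I| .$$
Call $I$ \emph{dense} if $\mu(I)>|I|$. The root is not dense, because $\mu([q])\le K/s+3\ell\le4\ell$. Let ${\cal I}$ consist of the maximal intervals among the parents of dense intervals, and let $\Omega({\cal H})$ be their union.

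The members of ${\cal I}$ are disjoint. Each has a dense child, and none is dense, by maximality. Hence
\begin{equation}\label{CZ}
|I|/2<\mu(I)\le|I|\qquad(I\in{\cal I}).
\end{equation}
In particular, $|\Omega({\cal H})|\le8\ell$. For $i\in T$, the leaf $\{\psi(i)\}$ has $\mu\ge1+1/s$ and is dense, so $\psi(T)\subseteq\Omega({\cal H})$. Enlarging ${\cal H}$ can only increase $\mu$, and so can only enlarge $\Omega({\cal H})$.

\emph{Step 3: absorbing the crowded blocks.} Let ${\cal H}_0$ be the family of heavy blocks. Let ${\cal H}_{j+1}$ consist of ${\cal H}_0$ and the blocks crowded for $\Omega({\cal H}_j)$. By induction and (\ref{hash}), these families are increasing and have at most $2\ell$ members. They therefore stabilize at a family ${\cal H}$ that contains every block crowded for $\Omega({\cal H})$. From now on, $U$ and ${\cal I}$ refer to this family.

\emph{Step 4: the seed.} Prescribe the value $\gamma_B$ at the index of $T$ in each heavy block $B$, and zero on $U\setminus T$. Let $I\in{\cal I}$. By (\ref{CZ}), at most $s|I|$ values are prescribed in $X_I$, and their Euclidean norm is at most $\sqrt{|I|}$. Lemma 4.1 extends them to a vector in $W(X_I,400s|I|)$ whose other entries lie in $[0,1/(20\sqrt s)]$. Let $h\in V$ be the sum of these disjointly supported vectors.

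Then $h\ge0$, and $h$ takes the prescribed values on all of $U$. In particular, $h_S=0$ and $h(B)=\gamma_B$ for heavy $B$. On a light block in ${\cal H}$, the vector $h$ vanishes. A block outside ${\cal H}$ is not crowded, so the sum of $h$ on it is at most $10\sqrt s/(20\sqrt s)=1/2$. Thus $h$ is a seed. \hfill$\Box$

\vskip 0.08in
We can now complete the proof of (\ref{main}).

\vskip 0.08in
\textbf{Theorem 4.5 } \emph{Let $2\le s\le K$, $n=st>2K$ and $\Phi=\sqrt{Ks(K-s+1)}$. Then
$$M(K,s,t)\le C\min\{\Phi\log^2n,\ Ks\log(n/K)\}.$$
If $s\ge K/2$, then also $M(K,s,t)\le C\Phi\log(2+n/\Phi)$.}

\vskip 0.08in
\emph{Proof.} The function $x\log(2+n/x)$ is increasing and $K\le\Phi$. Hence the additive term in Lemma 4.2 is absorbed by each of the stated bounds. Lemma 4.3 gives the bound $CKs\log(n/K)$, and it settles the case $K\le2s$. If $K>2s$, then $K\sqrt s\le\sqrt2\,\Phi$. When $\sqrt s\ge\log n$, we apply Lemma 4.4. When $\sqrt s<\log n$, we have $Ks\log(n/K)\le K\sqrt s\log^2n$. \hfill$\Box$

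\vskip 0.08in
Since $M(K,s,t)\le n$, Theorems 3.5 and 4.5 answer question (b) within a factor $C\log^2n$ for all parameters. For each fixed $s$, they give the exact order $K\log(n/K)$.

\vskip 0.08in
\textbf{Example 4.6 } Let $K\ge4$ be even and let $t=K^2$. Blocks of size $2$ require order $K\log K$ measurements. Blocks of size $K/2$ require at least $K^{3/2}/400$ and at most $CK^{3/2}\log K$. Blocks of size $K$ require at most $CK\log K$, and blocks of size $K+1$ require exactly $2K$.

\section{Application to compressed sensing}

\subsection{Arbitrary families of short circuits}

If a matrix with $n$ columns has $t$ disjoint circuits, its rank is at most $n-t$. The WRSP of order $K$ thus forces $n-t\ge K$. This condition and Theorem 2.2 are the only restrictions, which completes the answer to question (a).

\vskip 0.08in
\textbf{Theorem 5.1 } \emph{Let $B_1,\dots,B_t$ be disjoint nonempty subsets of $[n]$ of size at most $s\le K$, where $1\le t\le n-K$. There is a matrix $A$ with at most $CK\sqrt s\,\log^2n$ rows such that $A^T$ has the WRSP of order $K$ and the short circuits of $A$ are exactly $B_1,\dots,B_t$. In particular, $CK^{3/2}\log^2n$ rows suffice for every family, and the exponent $3/2$ cannot be lowered.}

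\vskip 0.08in
\emph{Proof.} If several matrices realize families on disjoint index sets, then their block diagonal sum realizes the union of the families. We use zero columns for blocks of size one. For the indices outside all blocks, we use distinct points of the curve in Example 2.5, which takes $2K$ rows.

Group the other blocks according to the range $(p/2,p]$ containing their size, where $p=2,4,8,\dots$ and $p<2s$. For each $p$, apply Theorem 4.5 with order $2K$ and $3n$ blocks of size $p$. Lemma 2.4 gives an affine space of dimension at most $CK\sqrt p\log^2n$. Discard the surplus blocks. Reduce each remaining block to its required size by replacing disjoint pairs of coordinates with their sums.

An admissible set for the new blocks pulls back to a set of at most $2K$ old coordinates containing no block. Hence the image of the affine space meets every required $F_S$. By Lemma 2.4, it yields a matrix realizing this group. Summing over $p$ gives the stated number of rows, and Lemma 2.3 gives the WRSP and the short circuits. After redundant rows are deleted, fewer than $n$ remain. Example 4.6 shows that the exponent is optimal. \hfill$\Box$

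\subsection{Gaussian measurements}

Return to $t$ blocks of size $s$, with $2\le s\le K$, and let $P$ be the projector from Lemma 4.2. The usual way to measure vectors modulo a constant on each block is to take $A=GP$, where $G$ is an $m\times n$ matrix with independent standard normal entries.

With $m=2K$, these measurements almost surely determine every nonnegative vector with admissible support. Indeed, $G$ is then injective on the span of any $2K$ columns of $P$. So for two such vectors, $Ax=Ax'$ implies that $x-x'$ is constant on each block. Both vectors have minimum zero on each block, and hence $x=x'$. The exponent $3/2$ is therefore a cost of $\ell_1$-minimization, and unique determination does not require it. For $\ell_1$-minimization, Gaussian measurements do worse than the matrices of Sect.~4.

\vskip 0.08in
\textbf{Theorem 5.2 } \emph{If $K\le m\le\min\{n/100,\ Ks/1300\}$, then with probability at least $1-2\exp(-m/2)$ the matrix $(GP)^T$ fails to have the WRSP of order $K$.}

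\vskip 0.08in
\emph{Proof.} Let $H$ be a union of $\lfloor K/s\rfloor$ blocks, and obtain $S$ by deleting one index from each of them. The set $S$ is almost surely independent. Put $H'=[n]\setminus H$ and $n'=|H'|\ge99m$. Suppose that $\eta=PG^Ty$ satisfies (\ref{RSP}) at $S$. Since $\eta\le e$ and all block sums of $\eta$ vanish,
\begin{equation}\label{eta}
\|\eta_H\|_2^2=\lfloor K/s\rfloor\, s(s-1)\ge Ks/4,\qquad\|\eta_{H'}\|_1\le2n' .
\end{equation}

We use two standard consequences of Gaussian comparison [18] and concentration, each of which holds with probability at least $1-\exp(-m/2)$. First, the operator norm of $G_H$ is at most $\sqrt{|H|}+2\sqrt m\le3\sqrt m$. Second, if $f$ is a seminorm with $f\le b\|\cdot\|_2$ and $\xi$ is a standard normal vector, then
$$\min_{\|v\|_2=1}f(G^Tv)\ge{\bf E}f(\xi)-2b\sqrt m .$$
For $f(x)=\|(Px)_{H'}\|_1$, we may take $b=\sqrt{n'}$, and ${\bf E}f(\xi)\ge n'/\sqrt\pi$. The minimum is then at least $n'/3$. The second inequality in (\ref{eta}) gives $\|y\|_2\le6$, so $\|\eta_H\|_2\le18\sqrt m$. The first inequality now gives $m\ge Ks/1296$, a contradiction. \hfill$\Box$

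\vskip 0.08in
The answer to question (c) is thus negative. For $t=K^2$ and $s=K$, Gaussian measurements need at least a constant times $K^2$ rows, whereas $CK\log K$ rows suffice.

\section{Conclusions}

We have described the matrices that the WRSP of order $K$ admits beyond the RSP of order $K$. (i) Their short circuits are positive and pairwise disjoint, and every disjoint family with $n-t\ge K$ occurs. (ii) When the columns split into circuits of size $s$, the least number of measurements is $\min\{n,\sqrt{Ks(K-s+1)}\}$ up to a factor $C\log^2n$. (iii) The worst case over all families is $K^{3/2}$, up to the same factor. (iv) Gaussian measurements can miss the optimum by a factor of order $K/\log K$. The exact logarithmic dependence remains open when $s$ grows with $K$, and our constructions are probabilistic.

\vskip 0.2in
\noindent\textbf{References}
\begin{enumerate}
\item[1.] Zhao, Y.B.: Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163 (2013)

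\item[2.] Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. \textbf{102}, 9446--9451 (2005)

\item[3.] Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal Process. \textbf{59}, 196--208 (2011)

\item[4.] Gale, D.: Neighborly and cyclic polytopes. Proc. Sympos. Pure Math. \textbf{7}, 225--232 (1963)

\item[5.] Linial, N., Novik, I.: How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom. \textbf{36}, 273--281 (2006)

\item[6.] Garnaev, A.Yu., Gluskin, E.D.: On widths of the Euclidean ball. Soviet Math. Dokl. \textbf{30}, 200--204 (1984)

\item[7.] Foucart, S., Pajor, A., Rauhut, H., Ullrich, T.: The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J. Complexity \textbf{26}, 629--640 (2010). arXiv:1002.0672

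\item[8.] R\"orig, T., Sanyal, R.: Non-projectability of polytope skeleta. arXiv:0908.0845 (2009)

\item[9.] Matschke, B., Pfeifle, J., Pilaud, V.: Prodsimplicial-neighborly polytopes. arXiv:0908.4177 (2009)

\item[10.] Chen, X., Wang, H., Wang, R.: A null space property approach to compressed sensing with frames. arXiv:1302.7074 (2013)

\item[11.] M\"arz, M., Boyer, C., Kahn, J., Weiss, P.: Sampling rates for $\ell^1$-synthesis. arXiv:2004.07175 (2020)

\item[12.] Gluskin, E.D.: On some finite-dimensional problems in the theory of widths. Vestnik Leningrad Univ. Math. \textbf{14}, 163--170 (1982)

\item[13.] Milman, V.D., Pajor, A.: Entropy and asymptotic geometry of non-symmetric convex bodies. Adv. Math. \textbf{152}, 314--335 (2000)

\item[14.] Huang, H., Slomka, B.A., Tkocz, T., Vritsiou, B.-H.: Improved bounds for Hadwiger's covering problem via thin-shell estimates. J. Eur. Math. Soc. \textbf{24}, 1431--1448 (2022)

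\item[15.] Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkh\"auser, New York (2013)

\item[16.] Calder\'on, A.P., Zygmund, A.: On the existence of certain singular integrals. Acta Math. \textbf{88}, 85--139 (1952)

\item[17.] Gilbert, A.C., Strauss, M.J., Tropp, J.A., Vershynin, R.: One sketch for all: fast algorithms for compressed sensing. Proc. 39th ACM Symposium on Theory of Computing, 237--246 (2007)

\item[18.] Gordon, Y.: Some inequalities for Gaussian processes and applications. Israel J. Math. \textbf{50}, 265--289 (1985)
\end{enumerate}

\end{document}
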